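# Fast Onset of Quadratic Convergence for Strictly Scalable Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a nonnegative $n\times n$ matrix with $m$ positive entries that can be scaled exactly to a doubly stochastic matrix, and let $\lambda$ be the smallest positive entry of the scaled matrix. Fürer proved that Newton's method converges quadratically once it is close enough to the solution. We give an algorithm that starts from $A$ itself and reaches quadratic convergence after $O(\log^2(n/\lambda))$ steps, plus a term that is doubly logarithmic in the entries of $A$. Each step is a constrained quadratic program. For every fixed $\tau>0$, a randomized parallel algorithm solves it within a logarithmic factor with $O(m^{1+\tau})$ arithmetic work and $O(m^\tau)$ depth. Thus, for example, a strictly scalable 0–1 matrix with $\lambda\ge 2^{-\mathrm{polylog}\,n}$ can be scaled to entrywise relative error $2^{-\mathrm{polylog}\,n}$ within these bounds, even if its scaling factors are exponentially large. We also show that Fürer's original algorithm can need $n^{1/7}$ iterations on strictly scalable 0–1 matrices with $\lambda\ge n^{-2}$. This refutes his conjecture that it runs in polylogarithmic time.

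## 1 Introduction

A *scaling* of a nonnegative $n\times n$ matrix $A$ is a matrix $XAY$, where $X$ and $Y$ are positive diagonal matrices. Scaling changes the permanent by a known factor, and the permanent of a doubly stochastic matrix lies between $e^{-n}$ and $1$. Linial, Samorodnitsky and Wigderson [13] used these facts to approximate permanents, and they raised the question of how fast scaling can be done in parallel.

We call $A$ *strictly scalable* if some scaling $\hat A$ is doubly stochastic. The matrix $\hat A$ is then unique. Throughout, $n\ge2$, the number of positive entries is $m$, the smallest positive entry of $\hat A$ is $\lambda$, and

$$\ell=\ln(3n/\lambda),\qquad S=2+\max_{a_{ij}>0}|\ln a_{ij}|.$$

The *error* of a scaling $B$ is $\max_{a_{ij}>0}|\ln(b_{ij}/\hat a_{ij})|$. If the error is at most $\epsilon$, then all row and column sums lie in $[e^{-\epsilon},e^{\epsilon}]$.

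Fürer [10] analyzed a Newton method, his Algorithm $\mathcal A$, on strictly scalable matrices. If all row and column sums are within $\delta\le\lambda\ln 2/(2n)$ of $1$, then after one step they are within $6(n\delta/\lambda)^2$ of $1$. This result does not bound the time needed to get so close. Fürer conjectured that on 0–1 matrices with positive permanent, the time to reach deviation $\epsilon$ is polylogarithmic in $n$ and polynomial in $1/\epsilon$.

There are now several alternatives to Sinkhorn's iteration [18].

- Dadush and Ramachandran [9] reduced the strongly polynomial bound of [13] to $O(n^3\log(n/\epsilon))$ iterations.
- Cohen, Mądry, Tsipras and Vladu [8] and Allen-Zhu, Li, Oliveira and Wigderson [2] introduced box-constrained Newton methods. Their iteration bounds grow at least linearly with the range $R$ of the logarithms of the scaling factors. The paper [8] also gives an interior point method with about $\sqrt m$ iterations.
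- The convex flow algorithm of Chen et al. [6] scales matrices in almost-linear time, but it is sequential.
- Liu, Sidford and Tu [14] obtained near-linear work and polylogarithmic depth for a different class of inputs, the symmetric $M$-matrices.

Bipartite matching, the original motivation, has been placed in NC by algebraic methods that use large polynomial work [5, 12].

We make Fürer's theorem global, in terms of his own parameter $\lambda$. For every strictly scalable matrix, our algorithm takes

$$O(\ell^2+\log^2 n\,\log S)$$

constrained steps, after which $j$ ordinary Newton steps give error at most $2^{-2^j}$ (Theorem 3.1).

The main difficulty is to compute the constrained steps cheaply. Put $Z=\ell^2+\log S+\log(1/\epsilon)$, and assume that $Z$ is at most polynomial in $n$. We show that for every fixed $\tau>0$, error $\epsilon$ is reached with high probability with

$$O(m^{1+\tau}Z)\ \text{work}\qquad\text{and}\qquad O(m^{\tau}Z)\ \text{depth}$$

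(Theorem 4.1). We know of no earlier bound of this kind even for 0–1 matrices with $\lambda\ge1/\mathrm{poly}(n)$. Work and depth refer to a PRAM with unit-cost real arithmetic, including $\exp$, $\ln$ and rounding.

A change of algorithm is necessary: Theorem 2.1 shows that Fürer's conjecture is false, even for strictly scalable matrices with $\lambda\ge n^{-2}$.

## 2 Fürer's Algorithm and the Box-Constrained Algorithms

One family of matrices shows the limits of both methods. Let $f_1,\dots,f_{2r}$, with $r\ge2$, be a cyclic sequence of positive integers such that

$$\prod_{k\text{ odd}}f_k=\prod_{k\text{ even}}f_k. \tag{2.1}$$

Take groups $V_k$ of $n_k=f_{k-1}+f_k$ indices, which are rows for odd $k$ and columns for even $k$. *Block* $k$ consists of the $m_k=n_kn_{k+1}$ positions between $V_k$ and $V_{k+1}$. The *cyclic matrix* of the sequence has ones in all blocks and zeros elsewhere. It has $n=\sum_k f_k$ rows and equally many columns.

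Writing $f_k/m_k$ in every position of block $k$ gives a doubly stochastic matrix. It is a scaling of the cyclic matrix, because (2.1) implies $\sum_k(-1)^k\ln(f_k/m_k)=0$. So every cyclic matrix is strictly scalable, with $\lambda\ge n^{-2}$.

**Example.** Take $N$ copies of $(1,2)$ followed by $N$ copies of $(2,1)$. Then $n=6N$ and $\lambda\ge1/16$. Along the first half of the cycle, the logarithms of the row factors change by $N\ln2+O(1)$, so $R=\Omega(n)$. A box-constrained step changes each factor by a bounded ratio. These methods therefore need $\Omega(n)$ steps to reach a small constant error.

Algorithm $\mathcal A$ has no such restriction on its steps. For the current matrix $B$, it finds numbers $s_i$ for the rows and $s_j$ for the columns such that the matrix with entries $b_{ij}(1+s_i+s_j)$ has all row and column sums $1$. It then multiplies $b_{ij}$ by $e^{t(s_i+s_j)}$. Here $t$ is the first of $1,\frac12,\frac14,\dots$ that reduces the worst deviation of a sum from $1$. It stops when this deviation is below $\epsilon$.

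This is the version analyzed in [10]. Its other stopping rules apply only when the permanent is zero. It also assumes entries at most $1$ and sums at least $1$. We read this as a condition on the input, and our inputs satisfy it.

**THEOREM 2.1.** *For infinitely many $n$ there is a strictly scalable $n\times n$ 0–1 matrix with $\lambda\ge n^{-2}$ on which Algorithm $\mathcal A$ needs at least $n^{1/7}$ iterations, for every $\epsilon\le1$.*

*Proof.* Consider a scaling of a cyclic matrix that is constant on each block, and let $b_k$ be the total of block $k$. The numbers $s_i+s_j$ on the support are uniquely determined by the linear system. On block $k$ they equal $y_k$, where

$$b_k(1+y_k)=f_k+(-1)^kz,\qquad z=\frac{\sum_k(-1)^{k+1}f_k/b_k}{\sum_k1/b_k}. \tag{2.2}$$

Indeed, the first equation gives the correct row and column sums. The choice of $z$ gives $\sum_k(-1)^ky_k=0$, which is the condition for the $y_k$ to have the form $s_i+s_j$. In particular, the iterates stay constant on blocks.

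Let $p$ be a large integer, and let $h$ be an integer with $18\ln p\le h\le\sqrt p$. Let $A_h$ be the cyclic matrix of the sequence

$$(p,2,1,2,p,1,2,1,p,p,1,p,2,p)$$

followed by $10ph$ copies of the period $(2p,p,2p,p,p,4p)$. The initial segment and the period each satisfy (2.1). We have $m_3=m_7=9$. All other blocks have $m_k\ge3p$ and $f_k/m_k=O(1/p)$, and the blocks in the periodic part have $m_k\ge p^2$.

In the first iteration $b_k=m_k$. Each period except the first and last contributes

$$\frac1p\Big(\frac19-\frac19+\frac29-\frac16+\frac1{10}-\frac2{15}\Big)=\frac1{45p}$$

to the numerator of $z$. So the numerator is $2h/9+O(1)$, the denominator is $2/9+O(h/p)$, and $z=h+O(1)$. Hence $y_3$ and $y_7$ are $-h/9+O(1)$, and all other $y_k$ are $-1+O(p^{-1/2})$.

The step $t=1$ therefore decreases every row and column sum. It keeps them at least $1$, because $e^y\ge1+y$, and so it is accepted. With $\beta=e^{-h/9}\le p^{-2}$, the new totals satisfy

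$$b_3,b_7=\Theta(\beta),\qquad b_k=\Theta(m_k)\quad(k\ne3,7). \tag{2.3}$$

Call a later iterate *intact* if its block totals are within a factor $2$ of these values. For an intact iterate,

$$z=\frac{1/b_3+2/b_7+O(\sqrt p)}{1/b_3+1/b_7+O(\sqrt p)},$$

so $z$ lies in $[1+c,2-c]$ for an absolute constant $c>0$. By (2.2), $y_7$ is positive of order $1/\beta$, and $|y_k|=O(1/\beta)$ for all $k$.

Now let $J=\lfloor\sqrt p/(18\lceil\ln p\rceil)\rfloor$ and $h_j=18j\lceil\ln p\rceil$. Let $A$ be the direct sum of $A_{h_1},\dots,A_{h_J}$. Its dimension is $n=O(p^3)$, and the corresponding numbers $\beta_j$ satisfy $\beta_{j+1}\le\beta_j/p^2$. The summands have separate Newton directions, but they share the step length $t$. The first iteration has $t=1$ and leaves all summands intact.

The worst deviation never increases, so no entry ever exceeds $n$. If summand $j$ is intact, its block $7$ therefore forces

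$$t=O\big(\beta_j\ln(n/\beta_j)\big)=O(\beta_j\sqrt p).$$

In an intact summand $i<j$, the logarithms of the entries then change by $O(t/\beta_i)=O(p^{-3/2})$. Over $J$ iterations these changes add up to $O(1/p)$. By induction, summands $1,\dots,J+1-r$ are intact after iteration $r$, for $1\le r\le J$.

By (2.3), an intact summand has rows with sum $\Omega(p)$. So the algorithm does not stop within $J$ iterations, and $J\ge n^{1/7}$ for large $p$. □

## 3 The New Algorithm

The new algorithm limits how much each *entry* may change in one step. It places no limit on the row and column factors.

Let $G=(V,E)$ be the bipartite graph of $A$. For $x\in\mathbb R^V$ and an edge $e$ from row $i$ to column $j$, put

$$\partial_ex=x_i-x_j,\qquad \|x\|_E=\max_e|\partial_ex|,\qquad t_e(x)=\ln a_e+\partial_ex.$$

The numbers $b_e=e^{t_e(x)}$ form a scaling of $A$. Let $\hat x$ be a vector that gives $\hat A$. The vector $\chi=\partial^T\hat a$ is known: it is $1$ on rows and $-1$ on columns.

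If $G$ is disconnected, we merge one vertex from each component into a single vertex and add their entries of $\chi$. This does not change the set of vectors $\partial x$. So we assume that $G$ is connected, and hence $|V|\le m+1$.

We write $L_w=\partial^T\mathrm{diag}(w)\partial$ for the Laplacian with weights $w$, and $\|d\|_L^2=d^TLd$. A norm without a subscript is Euclidean. The *gap* of a point in a minimization problem is its objective value minus the minimum.

For $w>0$ and a vector $g$ with sum zero, define

$$Q(d)=\langle g,d\rangle-\sum_ew_e(\partial_ed)^2,\qquad Q^*=\max_{\|d\|_E\le1}Q(d). \tag{3.1}$$

A *$k$-step* is a vector $d$ with $\|d\|_E\le1$ and $Q(d)\ge Q^*/k$. An exact solution of (3.1) is a $1$-step.

We apply such steps to functions

$$\Phi(x)=\sum_e\varphi_e(\partial_ex)-\langle q,x\rangle, \tag{3.2}$$

where $q$ has sum zero, $\varphi_e''>0$, and each $\ln\varphi_e''$ is $1$-Lipschitz. A $k$-step on $\Phi$ replaces $x$ by $x+d$, using $w_e=\varphi_e''(\partial_ex)$ and $g=-\nabla\Phi(x)$.

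For $\Lambda>0$, let $\varphi_\Lambda$ be the $C^2$ function that equals $e^t$ for $t\ge-\Lambda$ and has second derivative $e^{-2\Lambda-t}$ for $t<-\Lambda$. Put

$$\Phi_\Lambda(x)=\sum_e\varphi_\Lambda(t_e(x))-\langle\chi,x\rangle.$$

This is the usual convex objective for scaling, modified to penalize very small entries.

Finally, for the scaling $b$ given by $x$, let $g=\chi-\partial^Tb$. The *Newton step* is $L_b^+g$, which is the step of Algorithm $\mathcal A$ with $t=1$. We measure closeness to the solution by

$$\nu(x)=\|g\|_{L_b^+},\qquad \mu(x)=\nu(x)\big/\sqrt{\min\nolimits_e b_e}.$$

In Figure 1, $C_0$ is a sufficiently large absolute constant.

> **Algorithm $\mathcal B$:**
>
> 1. Set $x:=0$.
> 2. Repeat the following $\lceil\log_2S\rceil$ times. Let $\sigma=\max_e|t_e(x)|$ and $\kappa=\sigma/(2\ln 4m)$. If $\sigma>0$, take $\lceil C_0k\ln^2m\rceil$ successive $k$-steps on $\Psi(u)=\sum_e\cosh(t_e(x)/\kappa+\partial_eu)$, starting from $u=0$, and set $x:=x+\kappa u$. Call the final vector $x_1$.
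> 3. For $\Lambda=2,4,8,\dots$, take $\lceil C_0k\Lambda^2\rceil$ successive $k$-steps on $\Phi_\Lambda$, starting from $x_1$. Go to Step 4 if the result has $\mu\le1/20$. Try the next $\Lambda$ if $\mu>1/10$. In between, either choice is allowed.
> 4. Take Newton steps.

*Figure 1: Algorithm $\mathcal B$*

We denote the Taylor remainder of $\varphi$ by

$$T_\varphi(y,\delta)=\varphi(y+\delta)-\varphi(y)-\varphi'(y)\delta=\int_0^{|\delta|}(|\delta|-s)\,\varphi''(y+s\,\mathrm{sgn}\,\delta)\,ds. \tag{3.3}$$

The first lemma is the argument of [2, 8], with $\|\cdot\|_E$ in place of the maximum norm.

**LEMMA 3.1.** *Let $x^*$ minimize a function of the form (3.2), and let $\|x-x^*\|_E\le\rho$ with $\rho\ge1$. Then a $k$-step from $x$ multiplies the gap by at most $1-1/(3k\rho)$.*

*Proof.* By (3.3), $\frac13w_e\delta^2\le T_{\varphi_e}(\partial_ex,\delta)\le w_e\delta^2$ for $|\delta|\le1$. Let $\Delta$ be the gap, and let $h=(x^*-x)/\rho$. By convexity,

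$$\Delta/\rho\le\Phi(x)-\Phi(x+h)\le\langle g,h\rangle-\tfrac13\sum_ew_e(\partial_eh)^2=3Q(h/3)\le3Q^*.$$

A $k$-step $d$ satisfies $\Phi(x)-\Phi(x+d)\ge Q(d)\ge Q^*/k$. □

The second lemma is a standard local estimate; compare [3, 4, 10]. We need a form that can be tested without knowing $\lambda$ and that allows inexact steps. We will use the following consequence of the Cauchy–Schwarz inequality:

$$\|\partial^Tf\|_{L_b^+}^2\le\sum_ef_e^2/b_e. \tag{3.4}$$

**LEMMA 3.2.** *Let $\mu(x)\le\eta\le1/10$ and $\|d-L_b^+g\|_{L_b}\le\eta\,\nu(x)$. Then $\mu(x+d)\le3\eta\,\mu(x)$. Moreover, the scaling given by $x$ has error at most $2\mu(x)$.*

*Proof.* We have $\|d\|_{L_b}\le1.1\nu$, and so $\|d\|_E\le1.1\mu\le0.11$. With $y_e=\partial_ed$, the new residual is

$$g'=(g-L_bd)-\partial^T\big(b_e(e^{y_e}-1-y_e)\big)_e.$$

Since $|e^{y_e}-1-y_e|\le y_e^2$, inequality (3.4) gives

$$\|g'\|_{L_b^+}\le\eta\nu+\|d\|_E\|d\|_{L_b}\le2.21\,\eta\nu.$$

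Each new entry is at least $e^{-0.11}$ times the old one. Therefore $\mu(x+d)\le2.21\,e^{0.11}\eta\mu\le3\eta\mu$.

For exact steps we may take $\eta=\mu$. Then $\mu$ is multiplied by at most $0.3$ in each step, and each step changes the logarithm of an entry by at most the current $\mu$. The iterates converge to a doubly stochastic scaling, which is $\hat A$. The total change is at most $\mu(x)/0.7$. □

**THEOREM 3.1.** *On every strictly scalable matrix, Algorithm $\mathcal B$ reaches Step 4 after $O\big(k(\ell^2+\log^2n\,\log S)\big)$ $k$-steps. From then on, every Newton step satisfies $\mu_{\rm new}\le3\mu^2$, and after $j$ Newton steps the error is at most $2^{-2^j}$.*

*Proof.* Consider one round of Step 2. The function $\Psi$ has the form (3.2) and attains its minimum. Also $\Psi(0)\le m(4m)^2$. On the corresponding sublevel set, every argument of $\cosh$ is $O(\log m)$ in absolute value. So Lemma 3.1 applies with $\rho=O(\log m)$, and the round ends with gap at most $1$.

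Since $|t_e(\hat x)|\le\ell$, we have $\min\Psi\le me^{\ell/\kappa}$. The next value $\sigma'$ therefore satisfies $\frac12e^{\sigma'/\kappa}\le2me^{\ell/\kappa}$, that is,

$$\sigma'\le\ell+\sigma/2.$$

It follows that $|t_e(x_1)|\le2\ell+1$ for all $e$.

Now consider Step 3 with $\Lambda\ge2\ell+1$. The gradient of $\Phi_\Lambda$ vanishes at $\hat x$. With $\hat t_e=t_e(\hat x)$, the gap of $x$ is therefore

$$\sum_eT_{\varphi_\Lambda}\big(\hat t_e,\;t_e(x)-\hat t_e\big).$$

At $x_1$ this is at most $2m\Lambda^2e^\Lambda=e^{O(\Lambda)}$.

We have $\varphi_\Lambda''(t)\ge e^{|t|-2\Lambda}$ for all $t$. By (3.3), an edge with $|t_e(x)|\ge\Lambda+1$ contributes at least $\frac12e^{|t_e(x)|-1-2\Lambda}$ to the gap. The gap never increases, so all iterates satisfy $\|x-\hat x\|_E=O(\Lambda)$. By Lemma 3.1, the final gap is at most $e^{-c\Lambda}$, where the constant $c$ can be made as large as we wish by the choice of $C_0$.

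As $\varphi_\Lambda''\ge e^{-\Lambda}$, this gives $\sum_e(t_e(x)-\hat t_e)^2\le2e^{(1-c)\Lambda}$. In particular, $b_e\ge\lambda/2\ge e^{-\Lambda}$. By (3.4),

$$\mu^2\le e^\Lambda\sum_e\frac{(\hat a_e-b_e)^2}{b_e}=O\big(e^{(2-c)\Lambda}\big)\le\frac1{400}.$$

So Step 3 ends with $\Lambda=O(\ell)$, after $O(k\ell^2)$ steps in total.

Whenever Step 4 is entered, $\mu\le1/10$. Put $\eta_0=1/10$ and $\eta_{j+1}=3\eta_j^2$. By Lemma 3.2, after $j$ steps we have $\mu\le\eta_j=\frac13(0.3)^{2^j}$, and the error is at most $2\eta_j\le2^{-2^j}$. □

**REMARK 3.1.** *By the same induction, the bound $2^{-2^j}$ still holds if the Newton step from the $j$th iterate is computed only to relative error $\eta_j$ in the norm $\|\cdot\|_{L_b}$.*

## 4 Computing the Steps in Parallel

We use two randomized algorithms, both of which succeed with high probability.

**(L)** (Sachdeva and Zhao [17, Theorem 1.1].) Let $L$ be the Laplacian of a connected graph with $m$ positively weighted edges, and let $0<\eta<1/2$. Given $g$, one can compute $d$ with $\|d-L^+g\|_L\le\eta\|L^+g\|_L$. The work is $m\,\mathrm{polylog}(m)\log(1/\eta)$, and the depth is $\mathrm{polylog}(m)\log(1/\eta)$.

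**(F)** (Haeupler, Jiang, Long, Saranurak and Wang [11, Theorem 1.1].) Consider an undirected graph with $m$ edges and nonnegative, polynomially bounded integer capacities and costs. Let terminals $s,t$, a cost budget, and an accuracy $1/\mathrm{polylog}(m)<\eta<1$ be given. One can compute an $s$–$t$ flow that respects the capacities and the budget, and whose value is within a factor $1+\eta$ of the best such flow. The work is $m^{1+o(1)}$, and the depth is $m^{o(1)}$.

Parallel edges in (F) can be removed by subdivision. Throughout this section, $m$ is assumed to be large.

Algorithm (F) returns a flow of low accuracy, whereas (3.1) asks for vertex potentials that are correct along every edge. We proceed in two stages. First we attach a linear resistor to each vertex and read approximate potentials from the flows through these resistors. These potentials are accurate only in the Euclidean norm. We then repair them by a proximal step [15], which is a problem of the same kind with stronger regularization and is solved recursively.

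Piecewise linear flow problems were used for scaling by Rote and Zachariasen [16]. A recursion over the regularization parameter appears for linear systems in [7]. Lemma 4.2 follows the pattern of iterative refinement in [1].

**LEMMA 4.1.** *Let $\gamma>0$, $g\in\mathbb R^V$, $W=\|g\|^2/\gamma$ and $1/\mathrm{polylog}(m)\le\zeta<1$. Let the $c_e$ be even convex functions with $c_e(0)=0$ that can be evaluated in constant time, and put*

$$M(d)=\langle g,d\rangle-\sum_ec_e(\partial_ed)-\frac\gamma2\|d\|^2.$$

*With $m^{1+o(1)}$ work and $m^{o(1)}$ depth, one can compute a list of $N=O(\log m)$ vectors with the following property. With high probability, there are a vector $\tilde d$ in the list and a vector $d$ such that*

$$M(d)\ge\frac{\max M-\zeta W}{N},\qquad\gamma\|d\|^2\le4W,\qquad\gamma\|d-\tilde d\|^2\le\zeta W.$$

*Proof.* If $g=0$, return the zero vector. Otherwise rescale the variables and the objective so that $\gamma=\|g\|=W=1$.

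*Slices.* For a sign $\sigma$ and $D\in\{2^i:i\in\mathbb Z\}$, let $h=\sigma g-D\mathbf 1$ and

$$M_{\sigma,D}(p)=\langle h,p\rangle-\sum_ec_e(\partial_ep)-\tfrac12\|p\|^2,\qquad p\in[0,D]^V.$$

Cut an arbitrary vector $d$ into the slices $p^{\sigma,D}=\min\{(\sigma d-D)_+,D\}$, taken coordinatewise. Then

$$d=\sum_{\sigma,D}\sigma p^{\sigma,D},\qquad \tfrac12d_v^2=\sum_{\sigma,D}\Big(Dp_v^{\sigma,D}+\tfrac12(p_v^{\sigma,D})^2\Big).$$

The numbers $\sigma\partial_ep^{\sigma,D}$ add up to $\partial_ed$, and no two of them have opposite signs. Since $c_e$ is superadditive on $[0,\infty)$, we obtain

$$\max M\le\sum_{\sigma,D}\max M_{\sigma,D}.$$

The terms with $D\ge1$ vanish, because then $h\le0$. Every term is at most $D\|g\|_1\le Dm$, so the terms with $D<\zeta/(4m)$ add up to at most $\zeta$. One of the remaining $N=O(\log m)$ terms is therefore at least $(\max M-\zeta)/N$.

Let $p^*$ attain this term, and put $d=\sigma p^*$. Then $M(d)\ge M_{\sigma,D}(p^*)\ge0$, which also gives $\|d\|\le2$. It remains to compute, for each of the $N$ pairs $(\sigma,D)$, a vector $\tilde p$ within distance $\sqrt\zeta$ of the maximizer $p^*$ of $M_{\sigma,D}$. The list consists of the vectors $\sigma\tilde p$.

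*The network.* Fix a pair, and let $H=\sum_v(h_v)_+$. If $H=0$, then $p^*=0$. In all cases,

$$DH\le\sum_vD(|g_v|-D)_+\le\tfrac14\|g\|^2=\tfrac14.$$

Add vertices $s$ and $t$ with fixed potentials $p_s=D$ and $p_t=0$. We use the following edges $a$, each with an even convex function $k_a$:

- every edge $e\in E$, with the function $c_e$;
- for each $v$, a *source edge* $sv$ with the function $(h_v)_+|y|$;
- for each $v$, an edge $vt$ with the function $(-h_v)_+|y|$;
- for each $v$, a second edge $vt$, the *resistor*, with the function $y^2/2$.

On $[0,D]^V$ we have

$$\mathcal E(p):=\sum_ak_a(\partial_ap)=DH-M_{\sigma,D}(p).$$

So $p^*$ minimizes the $1$-strongly convex function $\mathcal E$ on this box.

Let $\eta$ be a small constant multiple of $\zeta$. Choose breakpoints $l_0=0$ and $l_1=D/m^2<l_2<\cdots$ that are integer multiples of $D/m^3$ and satisfy $1+\eta/2\le l_{i+1}/l_i\le1+\eta$ for $i\ge1$. Stop at the first breakpoint that is at least $D$. There are $O(\eta^{-1}\log m)$ breakpoints. Linear interpolation of $k_a$ gives a function

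$$\tilde k_a(y)=\sum_iu_{a,i}(|y|-l_i)_+,\qquad u_{a,i}\ge0.$$

We have $\tilde k_a\ge k_a$ on $[-D,D]$, and $\tilde k_a(y)\le k_a((1+\eta)y)$ for $l_1\le|y|\le D$. On source edges, $\tilde k_a=k_a$. Define $\tilde{\mathcal E}$ like $\mathcal E$, using the $\tilde k_a$.

We construct $p^\circ\in[0,D]^V$ with

$$\tilde{\mathcal E}(p^\circ)\le\mathcal E(p^*)+\eta,\qquad\|p^\circ-p^*\|^2\le2\eta. \tag{4.1}$$

Let $p'=p^*/(1+\eta)$ on $V\cup\{t\}$. For each non-source edge with $|\partial_ap'|<l_1$, take the interval between the $p'$-values of its ends. Let $I$ be the union of these at most $4m$ intervals, and let $p_v^\circ$ be the measure of $[0,p'_v]\setminus I$.

The edges just considered now have difference zero. On every other non-source edge, $|\partial_ap^\circ|\le|\partial_ap'|$. Hence $\tilde k_a(\partial_ap^\circ)\le k_a(\partial_ap^*)$ on all non-source edges. Also $0\le p_v^*-p_v^\circ\le\eta D+4ml_1\le2\eta D$, so the source edges gain at most $2\eta DH\le\eta$ in total. This proves the first part of (4.1). The second part follows from $\mathcal E\le\tilde{\mathcal E}$ and strong convexity.

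*The flow.* Replace edge $a$ by a bundle of parallel undirected edges with capacities $u_{a,i}$ and costs $l_i$. For a feasible $s$–$t$ flow, let $\Pi(f)=D\,\mathrm{val}(f)-\mathrm{cost}(f)$. Since

$$u(|y|-l)_+=\max_{|\phi|\le u}(\phi y-l|\phi|), \tag{4.2}$$

linear programming duality gives $\max\Pi=\min\tilde{\mathcal E}$. Truncating potentials to $[0,D]$ does not increase $\tilde{\mathcal E}$. Therefore $\max\Pi\ge\mathcal E(p^*)$.

Some optimal flow is a sum of $s$–$t$ paths. It has value at most $H$ and cost at most $DH$. Cap all capacities at $H$, and round them down to multiples of $H/m^3$. Removing flow along paths restores feasibility, loses at most $\eta H$ in value, and does not increase the cost.

In units of $H/m^3$ and $D/m^3$, the capacities and costs are now polynomially bounded integers. Run (F) for the budgets $j\eta DH$ with $1\le j\le\lceil1/\eta\rceil$, and keep the flow $f$ with the largest $\Pi(f)$. Then $\Pi(f)\ge\mathcal E(p^*)-O(\eta)$.

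*The potentials.* Let $f_a$ and $\mathrm{cost}_a$ be the net flow and the cost in bundle $a$. By flow conservation and (4.1),

$$\sum_a\big(\tilde k_a(\partial_ap^\circ)+\mathrm{cost}_a-f_a\partial_ap^\circ\big)=\tilde{\mathcal E}(p^\circ)-\Pi(f)=O(\eta). \tag{4.3}$$

By (4.2), $\mathrm{cost}_a\ge f_ay-\tilde k_a(y)$ for every $y$. In particular, all terms in (4.3) are nonnegative.

For the resistor $a$ at $v$, let $\tilde p_v$ be $f_a$ truncated to $[0,D]$. Then $(f_a-\tilde p_v)(\tilde p_v-p_v^\circ)\ge0$. The interpolation error of $y^2/2$ at $\tilde p_v$ is at most $(\eta^2\tilde p_v^2+l_1^2)/8$. Taking $y=\tilde p_v$ shows that the term of $a$ in (4.3) is at least

$$\tfrac12(\tilde p_v-p_v^\circ)^2-\tfrac18(\eta^2\tilde p_v^2+l_1^2).$$

Sum over $v$, and use $\|\tilde p\|^2\le2\|\tilde p-p^\circ\|^2+2\|p^\circ\|^2$ together with $\|p^\circ\|=O(1)$. This gives $\|\tilde p-p^\circ\|^2=O(\eta)$. By (4.1) and the choice of $\eta$, we get $\|\tilde p-p^*\|^2\le\zeta$. □

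Next we replace the constraint in (3.1) by a smooth penalty. Let $\alpha=5\ln m$, and define $\psi$ by

$$\psi(0)=\psi'(0)=0,\qquad\psi''(y)=m^{-2}e^{\min\{|y|,\alpha\}}.$$

Thus $\psi''\le m^3$, with equality for $|y|\ge\alpha$. From now on, $\varphi_e(y)=w_ey^2+\psi(y)$. The function $\ln\varphi_e''$ is $1$-Lipschitz. The next lemma compares the Taylor remainder of $\varphi_e$ with an even function, to which Lemma 4.1 applies.

**LEMMA 4.2.** *Let $|y-\bar y|\le1$, $\omega=\varphi_e''(y)$, $\beta=480\alpha$, and*

$$c_e(\delta)=4\omega\delta^2+m^3(|\delta|-1)_+^2. \tag{4.4}$$

*Then $\beta\,c_e(\delta/\beta)\le T_{\varphi_e}(\bar y,\delta)\le c_e(\delta)$ for all $\delta$.*

*Proof.* Within distance $1$ of $\bar y$, we have $e^{-2}\omega\le\varphi_e''\le e^2\omega$. Everywhere, $\varphi_e''\le\omega+m^3$. The upper bound follows from (3.3).

By (3.3) and convexity, $T_{\varphi_e}(\bar y,\delta)\ge\frac{\omega}{15}\min\{\delta^2,|\delta|\}$. If $|\delta|\le8\alpha$, this is at least $4\omega\delta^2/\beta=\beta c_e(\delta/\beta)$.

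Now let $|\delta|>8\alpha$. Outside an interval of length $2\alpha$, we have $\varphi_e''=2w_e+m^3$. Therefore

$$T_{\varphi_e}(\bar y,\delta)\ge(2w_e+m^3)\big(\tfrac12\delta^2-2\alpha|\delta|\big)\ge\tfrac14(2w_e+m^3)\delta^2.$$

On the other hand, $\beta c_e(\delta/\beta)\le5(2w_e+m^3)\delta^2/\beta$. □

**LEMMA 4.3.** *Fix $\tau>0$, and let $\xi=m^{-25}$. For $\gamma\ge m^{-4}$ and $q\in\mathbb R^V$, let*

$$P(x)=\sum_e\varphi_e(\partial_ex)+\frac\gamma2\|x\|^2-\langle q,x\rangle.$$

*Given a point with gap $\Delta\le m^{15}\gamma^3$, one can compute with high probability a point with gap at most $\xi\Delta$, using $O(m^{1+\tau})$ work and $O(m^\tau)$ depth.*

*Proof.* Suppose first that $\gamma\ge2m^4$. Then the Hessian of $P$ lies everywhere between $L'=2L_w+\gamma I$ and $2L'$. Systems in $L'$ are Laplacian systems with one extra vertex. Use (L) to compute $d\approx L'^{-1}\nabla P(x)$ with relative error $1/4$. Then

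$$P(x)-P(x-d/2)\ge\tfrac{15}{64}\|\nabla P(x)\|^2_{L'^{-1}},$$

while the gap of $x$ is at most $\frac12\|\nabla P(x)\|^2_{L'^{-1}}$. So $O(\log m)$ such iterations suffice.

Now let $\gamma<2m^4$. Fix a constant $C>\max\{3,45/\tau\}$, and put $K=\ln^Cm$ and $\Gamma=K\gamma$. Up to an additive constant, the function

$$P_z(x)=P(x)+\frac\Gamma2\|x-z\|^2$$

has the same form as $P$, with $(K+1)\gamma$ in place of $\gamma$. We minimize such functions by recursive calls. From a point $u$ with gap $\Delta$, one *round* proceeds as follows.

1. Make a recursive call for $P_u$, starting from $u$. Let $x$ be the result.
2. Put $g=\Gamma(x-u)$ and $W=\|g\|^2/\gamma$, and define $c_e$ by (4.4) with $y=\partial_ex$. Apply Lemma 4.1 with $\zeta=K^{-3}$. Discard all vectors $\tilde d$ with $\gamma\|\tilde d\|^2>9W$.
3. For each remaining $\tilde d$, make a recursive call for $P_{x+\tilde d}$, starting from $x$. Keep the result with the smallest value of $P$.

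The vector promised by Lemma 4.1 is not discarded, by the triangle inequality.

*The calls are admissible.* The first call starts with gap at most $\Delta$. Since $P_u(x)\le P(u)$, we have

$$P(x)\le P(u),\qquad\Gamma\|x-u\|^2\le2\Delta,\qquad W\le2K\Delta.$$

Each later call therefore starts with gap at most $\Delta+\frac92KW\le10K^2\Delta\le(K+1)^3\Delta$. So the hypothesis of the lemma holds in all calls.

*A round makes progress.* Let $\bar x$ be the exact minimizer of $P_u$, and let $\bar\Delta\le\Delta$ be its gap for $P$. Then $\bar g:=-\nabla P(\bar x)=\Gamma(\bar x-u)$. Strong convexity gives

$$\Gamma\|x-\bar x\|^2\le2\xi\Delta,\qquad\|g-\bar g\|^2\le2\gamma K\xi\Delta. \tag{4.5}$$

As $\Delta/\gamma\le4m^{23}$, it follows that $\|x-\bar x\|_E\le1$. So Lemma 4.2 applies to every term of the expansion

$$P(\bar x+d)=P(\bar x)-\langle\bar g,d\rangle+\sum_eT_{\varphi_e}(\partial_e\bar x,\partial_ed)+\frac\gamma2\|d\|^2.$$

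By (4.5), if $\gamma\|d\|^2\le8K\Delta$, then replacing $\bar g$ by $g$ in this expansion changes it by at most $4K\sqrt\xi\,\Delta\le\Delta/K$.

Let $\bar x+h$ minimize $P$. Then $\gamma\|h\|^2\le2\Delta$, and the lower bound of Lemma 4.2 gives

$$\beta M(h/\beta)\ge\bar\Delta-\Delta/K.$$

Let $d$ and $\tilde d$ be the vectors promised by Lemma 4.1. The upper bound of Lemma 4.2 gives

$$P(\bar x+d)\le P(\bar x)-M(d)+\frac\Delta K\le P(\bar x)-\frac{\bar\Delta}{\beta N}+O\Big(\frac\Delta K\Big).$$

Furthermore,

$$P_{x+\tilde d}(\bar x+d)-P(\bar x+d)\le\Gamma\|x-\bar x\|^2+\Gamma\|d-\tilde d\|^2\le2\xi\Delta+K\zeta W=O(\Delta/K).$$

The call for $\tilde d$ ends within $10K^2\xi\Delta$ of the minimum of $P_{x+\tilde d}$, and $P\le P_{x+\tilde d}$. So the gap after the round is at most

$$\Big(1-\frac1{\beta N}\Big)\bar\Delta+O\Big(\frac\Delta K\Big)\le\Big(1-\frac1{2\beta N}\Big)\Delta.$$

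Here we used $\beta N=O(\log^2m)$ and $C>3$.

*The cost.* We need $O(\log^3m)$ rounds. Together they make $O(\log^4m)\le K^{5/C}$ recursive calls. Each level of the recursion multiplies $\gamma$ by $K+1$, so the number $J$ of levels satisfies $K^J\le m^9$. The total number of calls is thus $O(m^{45/C})$. Apart from its recursive calls, each call takes $m^{1+o(1)}$ work and $m^{o(1)}$ depth. □

**LEMMA 4.4.** *Fix $\tau>0$. For arbitrary positive weights, a $(20\ln m)$-step for (3.1) can be computed with high probability, using $O(m^{1+\tau})$ work and $O(m^\tau)$ depth.*

*Proof.* Assume $g\ne0$. We first estimate $Q^*$. Compute a maximum-weight spanning tree, and the vector $f$ supported on it with $\partial^Tf=g$. Standard parallel algorithms do this with near-linear work and polylogarithmic depth. Let $U$ be the maximum of $\min\{|f_e|,f_e^2/w_e\}$ over the tree edges. Maximizing separately on each tree edge shows that $Q^*\le mU$.

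Let $e$ attain $U$. All edges in its fundamental cut have weight at most $w_e$. Multiply the indicator vector of one side of this cut by $\pm\min\{1,|f_e|/w_e\}/(2m)$. With the appropriate sign, this vector shows that $Q^*\ge U/(4m)$. After multiplying $w$ and $g$ by $4m/U$, we therefore have

$$1\le Q^*\le4m^2.$$

Take $\gamma=m^{-4}$ and $q=g$ in Lemma 4.3, so that

$$P(x)=-Q(x)+\sum_e\psi(\partial_ex)+\frac\gamma2\|x\|^2.$$

For any $x$, let $r=\max\{1,\|x\|_E\}$. By concavity, $Q(x)\le rQ(x/r)\le4m^2r$. If $r\ge2\alpha$, then $\psi(r)\ge m^3r^2/8>4m^2r$, and so $P(x)>0$. Hence $\min P\ge-8\alpha m^2$. The point $0$ thus has gap at most $m^3=m^{15}\gamma^3$, and Lemma 4.3 returns a point $x$ with gap at most $1/4$.

After adding a constant vector, an optimal solution of (3.1) has all coordinates in $[-m,m]$. Evaluating $P$ there gives $\min P\le-Q^*+2/m$. Hence $P(x)\le-Q^*/2<0$. This implies $r<2\alpha$ and $Q(x)\ge Q^*/2$. Therefore $x/r$ is feasible, and $Q(x/r)\ge Q^*/(4\alpha)$. □

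**THEOREM 4.1.** *Fix $\tau>0$. Let $A$ be strictly scalable, let $0<\epsilon<1/2$, and suppose that $Z=\ell^2+\log S+\log(1/\epsilon)$ is at most polynomial in $n$. Without knowledge of $\lambda$, Algorithm $\mathcal B$ computes with high probability a scaling of $A$ with error at most $\epsilon$, using $O(m^{1+\tau}Z)$ work and $O(m^\tau Z)$ depth.*

*Proof.* Apply Theorem 3.1 with $k=20\ln m$, and compute the $k$-steps by Lemma 4.4 with exponent $\tau/2$. The remaining factor $m^{\tau/2}$ absorbs all powers of $\log m$.

For the test in Step 3, one call to (L) estimates $\mu$ with relative error $1/3$. We go to Step 4 if the estimate is at most $1/15$.

For Step 4 we use (L) with the accuracies $\eta_j$ of Remark 3.1. The numbers $\log(1/\eta_j)$ grow geometrically, and they add up to $O(\log(1/\epsilon))$.

The assumption on $Z$ is used only to take a union bound over the randomized calls. □

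## 5 Conclusion

For strictly scalable matrices, the smallest scaled entry $\lambda$ controls both the region of quadratic convergence and the time needed to reach it. Bounding the change of each entry gives an onset after $O(\log^2(n/\lambda))$ exact steps, plus a term that is doubly logarithmic in the input entries. Approximate steps cost only a logarithmic factor more, and they can be computed with work close to linear and depth an arbitrarily small power of $m$. In contrast, halving the Newton direction as in Algorithm $\mathcal A$ can take $n^{1/7}$ iterations on 0–1 matrices for which Algorithm $\mathcal B$ needs $O(\log^2n)$ exact steps.

Our bounds do not cover matrices that are only approximately scalable, and they give no small depth when $\lambda$ is exponentially small. We have counted arithmetic operations and have not analyzed bit complexity. It remains open here whether the factor $m^\tau$ in Theorem 4.1 can be replaced by a power of $\log m$.
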